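\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\fc}{\bar f}
\newcommand{\asvar}{\sigma_{\rm as}^{2}(f)}
\newcommand{\est}{\hat\theta_{T_{R(n)}}}

\title{Nonasymptotic error bounds for regenerative MCMC:\\
a short proof by reversing the blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regenerative MCMC algorithm can be stopped at the first regeneration at or
after a prescribed time. {\L}atuszy\'nski, Miasojedow and Niemiro bounded the
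mean square error and the expected cost of this scheme, using Wald's two
identities and Lorden's overshoot inequality. We give a self-contained proof
with the same assumptions and constants. Both bounds come from expanding the
square of a stopped sum. For the error, the cross term is zero. For the cost,
it is evaluated by listing the completed blocks in reverse order.
\end{abstract}

\section{Introduction}

Consider the task of computing an integral by averaging a function along the
path of a Markov chain. If the chain regenerates, its path splits into
independent, identically distributed blocks, and it is natural to simulate
whole blocks until at least $n$ samples have been collected. One then wants to
know, for each finite $n$, how accurate the average is and how long the
simulation takes.

{\L}atuszy\'nski, Miasojedow and Niemiro answered both questions in the main
theorem of \cite{LMN09}. Their proof quotes four results: Kac's formula, the
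two identities of Wald, and Lorden's inequality \cite{Lord} for the mean
overshoot of a renewal process. The first three follow from routine
calculations. The difficulty lies in the fourth, which is equivalent to the
bound on the cost. Its known proofs rest on a subadditivity property
\cite{Lord,CN} or on a coupling \cite{Chang}.

We show that this separate piece of renewal theory can be dropped. The
calculation behind Wald's second identity, which is needed anyway for the
error, also bounds the cost when it is applied to the block lengths
\emph{without centring them}. The only new term is the sum of the regeneration
times before $n$. Reversing the order of the completed blocks shows that these
times are, on average, half as large as the last of them.

Section~\ref{sec:reg} fixes the setting, and Section~\ref{sec:main} contains
the theorem and its proof. In Section~\ref{sec:conn} we compare the proof with
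the earlier ones and say what is borrowed. The usual proof of Kac's formula is
given in Appendix~\ref{app:kac}, so none of the four results above is assumed.

\section{Regenerative simulation}\label{sec:reg}

The setting and notation are those of \cite{LMN09}. A transition kernel $P$ on
a Polish space $\X$ has a stationary probability distribution $\pi$ and is
$\pi$-irreducible: whenever $x\in\X$ and $\pi(B)>0$, we have $P^{j}(x,B)>0$ for
some $j\geq1$.

\begin{ass}[Small Set]\label{as:small}
For some Borel set $J$ with $\pi(J)>0$, some $\beta>0$ and some probability
measure $\nu$, we have $P(x,\cdot)\geq\beta\nu(\cdot)$ for all $x\in J$.
\end{ass}

Put $s(x):=\beta\,\Ind(x\in J)$. The split chain $(X_i,\Gamma_i)$ of
\cite{AN,Num78} evolves as follows. When $X_i=x$, toss a coin
$\Gamma_i\in\{0,1\}$ which shows $1$ with probability $s(x)$. Draw $X_{i+1}$
from $\nu$ if $\Gamma_i=1$, and from $(P(x,\cdot)-s(x)\nu)/(1-s(x))$ otherwise.
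Then $(X_i)$ has kernel $P$. If $\Gamma_{i-1}=1$, the chain \emph{regenerates}
at time $i$: it starts afresh from $\nu$, independently of the past.

Subscripts on $\Pr$ and $\Ex$ give the initial state or distribution, and no
subscript means $X_0\sim\nu$. Set $T_0:=0$ and, for $k\geq1$ and a Borel
function $g$,
\[
 T_k:=\min\{i>T_{k-1}:\Gamma_{i-1}=1\},\qquad
 \tau_k:=T_k-T_{k-1},\qquad
 \Xi_k(g):=\sum_{i=T_{k-1}}^{T_k-1}g(X_i).
\]
The following classical fact is proved in Appendix~\ref{app:kac}.

\begin{prop}[Kac's formula]\label{pr:kac}
Under Assumption~\ref{as:small}, every $\pi$-integrable $g$ satisfies
$\beta\pi(J)\,\Ex\,\Xi_1(g)=\pi(g)$.
\end{prop}

In particular $m:=\Ex\tau_1$ is finite. Hence under $\Pr$ all the $T_k$ are
finite and, by construction, the blocks
$(X_{T_{k-1}},\dots,X_{T_k-1},\tau_k)$, $k\geq1$, are i.i.d.

\section{Main Theorem}\label{sec:main}

Let $f$ be $\pi$-integrable, and write $\theta:=\pi(f)$ and $\fc:=f-\theta$.
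For an integer $n\geq1$, the stopping rule and the estimator are
\[
 R(n):=\min\{r:T_r\geq n\},\qquad
 \est:=\frac{1}{T_{R(n)}}\sum_{i=0}^{T_{R(n)}-1}f(X_i).
\]

\begin{thm}[{\L}atuszy\'nski, Miasojedow and Niemiro \cite{LMN09}]
\label{th:main}
Let Assumption~\ref{as:small} hold, and let $\Xi_1(\fc)$ and $\tau_1$ be square
integrable. Put
\[
 \asvar:=\frac{\Ex\,\Xi_1(\fc)^2}{m},\qquad n_0:=\frac{\Ex\tau_1^2}{m}-1 .
\]
Then, for every $n\geq1$,
\[
 \text{(i)}\quad \Ex(\est-\theta)^2\leq\frac{\asvar}{n^2}\,\Ex T_{R(n)},
 \qquad\qquad
 \text{(ii)}\quad \Ex T_{R(n)}\leq n+n_0 .
\]
\end{thm}

Substituting (ii) into (i) gives the form used in applications.

\begin{cor}[\cite{LMN09}]
In the setting of Theorem~\ref{th:main},
\[
 \Ex(\est-\theta)^2\leq\frac{\asvar}{n}\Bigl(1+\frac{n_0}{n}\Bigr).
\]
\end{cor}

Both parts of the theorem start from the same calculation. Write $R:=R(n)$.
Every block has length at least one, so $1\leq R\leq n$. Let $g$ be $\fc$ or
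the constant $1$, and put $a_k:=\Xi_k(g)$ and $S_k:=a_1+\dots+a_k$, with
$S_0:=0$. By telescoping,
\[
 S_R=\sum_{k=0}^{n-1}a_{k+1}\,\Ind(k<R),\qquad
 S_R^2=\sum_{k=0}^{n-1}\bigl(a_{k+1}^2+2a_{k+1}S_k\bigr)\,\Ind(k<R).
\]
These are finite sums of integrable terms. Both $S_k$ and the event
$\{k<R\}=\{T_k<n\}$ are determined by the first $k$ blocks, and $a_{k+1}$ is
independent of these blocks. Taking expectations, we get
\begin{equation}\label{eq:square}
 \Ex S_R=\Ex a_1\,\Ex R,\qquad
 \Ex S_R^2=\Ex a_1^2\,\Ex R+2\,\Ex a_1\,\Ex\sum_{k=0}^{R-1}S_k .
\end{equation}
For $g=1$ we have $a_k=\tau_k$ and $S_k=T_k$, so $\Ex T_R=m\,\Ex R$.

\begin{proof}[Proof of Theorem~\ref{th:main} (i)]
Take $g=\fc$. Then $\Ex a_1=0$ by Kac's formula, so the last term in
\eqref{eq:square} vanishes. Since $\est-\theta=S_R/T_R$ and $T_R\geq n$,
\[
 n^2\,\Ex(\est-\theta)^2\leq\Ex S_R^2=m\,\asvar\,\Ex R=\asvar\,\Ex T_R .
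 \qedhere
\]
\end{proof}

For $g=1$, the last term in \eqref{eq:square} is evaluated by symmetry.

\begin{prop}[Reversal]\label{pr:rev}
$\displaystyle\quad 2\,\Ex\sum_{k=0}^{R-1}T_k=\Ex\,(R\,T_{R-1})$.
\end{prop}

\begin{proof}
Fix $r\geq1$ and replace $(\tau_1,\dots,\tau_{r-1},\tau_r)$ by
$(\tau_{r-1},\dots,\tau_1,\tau_r)$. This changes neither the joint distribution
nor the event $\{R=r\}=\{T_{r-1}<n\leq T_r\}$. For $0\leq k\leq r-1$ it turns
$T_k$ into $T_{r-1}-T_{r-1-k}$. Therefore
\[
 \Ex\bigl[(T_k+T_{r-1-k})\,\Ind(R=r)\bigr]=\Ex\bigl[T_{r-1}\,\Ind(R=r)\bigr].
\]
Sum over $k=0,\dots,r-1$ and then over $r=1,\dots,n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main} (ii)]
Use \eqref{eq:square} with $g=1$, Proposition~\ref{pr:rev}, and
$T_{R-1}\leq n-1$:
\begin{align*}
 (\Ex T_R)^2\leq\Ex T_R^2
   &=\Ex\tau_1^2\,\Ex R+m\,\Ex\,(R\,T_{R-1})\\
   &\leq\Bigl(\frac{\Ex\tau_1^2}{m}+n-1\Bigr)\,m\,\Ex R
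    =(n+n_0)\,\Ex T_R .
\end{align*}
Divide by $\Ex T_R=m\,\Ex R$, which is positive and finite.
\end{proof}

\begin{rem}
Keeping track of the two inequalities in the last display gives the exact
loss in (ii):
\[
 n+n_0-\Ex T_R=\frac{\operatorname{Var}T_R}{\Ex T_R}
   +\frac{\Ex\bigl[R\,(n-1-T_{R-1})\bigr]}{\Ex R}.
\]
Both terms vanish when $\tau_1$ is a constant dividing $n-1$, and (ii) is then
an equality.
\end{rem}

\begin{rem}
The argument is not tied to integer times. Let the $\tau_k$ be any positive,
square integrable i.i.d.\ variables, and let $R:=\min\{r:T_r>t\}$ for a real
$t\geq0$. Then $\Ex R<\infty$, because
$\Pr(T_k\leq t)\leq e^{t}(\Ex e^{-\tau_1})^k$. The finite sums used for (ii)
become series of nonnegative terms, and now $T_{R-1}\leq t$. The same lines
give $\Ex T_R-t\leq\Ex\tau_1^2/\Ex\tau_1$, which is Lorden's inequality for a
general renewal process.
\end{rem}

\section{Connections with other results}\label{sec:conn}

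\subsection{Earlier proofs}

The authors of \cite{LMN09} returned to Theorem~\ref{th:main} in \cite{LMN11},
and extended their method to averages of fixed length in \cite{LMN13}. Both
papers again quote the results of Kac, Wald and Lorden. They stop strictly
after $n$, which corresponds to $R(n+1)$ here. The steps due to Kac and Wald
are common to those proofs and to ours, so what has to be compared is the
additional work needed for (ii).

Lorden \cite{Lord} treats the overshoot as a function of the level and
integrates its sawtooth graph. He bounds the expected integral from above by
Wald's identity and Jensen's inequality, bounds it from below by showing that
the mean overshoot is subadditive in the level, and solves the resulting
quadratic inequality; see also the survey \cite{BT}. Chang \cite{Chang}, to
whom \cite{LMN09} refers for a simple proof, uses a coupling to obtain
stochastic orderings from which the moment bounds follow.

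The shortest earlier proof known to us is that of Carlsson and Nerman
\cite{CN}; see also \cite[Chapter~V]{Asm}. In integer time it runs as follows.
Introduce the renewal function $U(x):=\sum_{k\geq0}\Pr(T_k<x)$ and two
independent delays $D,D'$ with the stationary law
$\Pr(D=i)=\Pr(\tau_1>i)/m$, $i\geq0$. Then prove, for all integers $x$ and $y$,
that
\begin{itemize}
\item[(a)] $U(x+y)\leq U(x)+U(y)$, by restarting the process at a first passage
time and using the monotonicity of $U$;
\item[(b)] $\Ex U(x-D)=\max(x,0)/m$, that is, the delayed process has a constant
renewal rate;
\item[(c)] $\Ex D=n_0/2$, by exchanging the order of summation.
\end{itemize}
These facts combine to give
$U(n)\leq\Ex U(n+D'-D)+\Ex U(D-D')=(n+n_0)/m$, and (ii) follows from
$\Ex T_R=mU(n)$.

In Section~\ref{sec:main}, a single permutation of finitely many i.i.d.\
variables takes the place of (a), (b) and (c). There is no renewal function,
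no stationary delay, no auxiliary randomness and no level other than $n$. The
constant $n_0$ is read off from \eqref{eq:square}, the formula which also
proves (i). On the other hand, the methods of \cite{Lord} and \cite{Chang} also
bound the tails and higher moments of the overshoot. Theorem~\ref{th:main} does
not need such bounds, and we do not derive them.

\subsection{Sources of the ingredients}

The calculation \eqref{eq:square} is the usual proof of Wald's identities (see
\cite[Section~5.3]{CT}), made easier by the bound $R\leq n$. Part (i) is
deduced from it as in \cite{LMN09}.

For part (ii) the closest precedent is Lorden's own proof. The idea of passing
through a second moment and Jensen's inequality is his, and the intermediate
bound $\Ex T_R^2\leq(n+n_0)\Ex T_R$ can also be extracted from his argument.
Reversing the increments of a random walk is the classical duality principle
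\cite[Section~XII.2]{Feller}. That the completed intervals of a renewal process
are exchangeable, given their number, is a textbook fact
\cite[Chapter~3]{Ross}.

Our contribution is the observation that this symmetry evaluates the cross term
in \eqref{eq:square}, so that one expansion proves both halves of the theorem.
We are not aware of an earlier proof of Lorden's inequality along these lines.

\appendix

\section{Proof of Proposition~\ref{pr:kac}}\label{app:kac}

We use the standard decomposition at the last regeneration; compare
\cite{Num02} and \cite[Chapter~10]{MT}.

\begin{proof}
Put $c:=\beta\pi(J)>0$. Under $\Pr_\pi$ every $X_j$ has law $\pi$, so each
positive time is a regeneration time with probability $c$. Fix $j\geq1$. Either
none of the times $1,\dots,j$ is a regeneration time, or the last such time is
$j-i$ for exactly one $i\in\{0,\dots,j-1\}$. Since the chain restarts from
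$\nu$ at that time, for every Borel set $A$,
\begin{equation}\label{eq:last}
 \pi(A)=\Pr_\pi(X_j\in A,\;T_1>j)+c\sum_{i=0}^{j-1}\Pr(X_i\in A,\;T_1>i).
\end{equation}
Taking $A=\X$ and $j\to\infty$ gives $c\,\Ex T_1\leq1$. Hence the chain started
from $\nu$ regenerates infinitely often, almost surely.

Let $B:=\{x:\Pr_x(T_1=\infty)>0\}$. If $\pi(B)$ were positive, irreducibility
would give $\Pr(X_j\in B)>0$ for some $j$. With positive probability, the chain
started from $\nu$ would then never regenerate after time $j$, a contradiction.
So $\pi(B)=0$, and $\Pr_\pi(T_1>j)\to0$.

Letting $j\to\infty$ in \eqref{eq:last} now yields
$\pi(A)=c\,\Ex\sum_{i=0}^{T_1-1}\Ind(X_i\in A)$. This is the claim for
indicators. Linearity and monotone convergence extend it to $g\geq0$, and
splitting $g$ into its positive and negative parts completes the proof.
\end{proof}

\end{document}
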